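\documentclass[10pt,journal,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\Out}{Out}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\NN}{\mathcal{N}}

\begin{document}

\title{Small Cuts and the Message Dimensions of\\ Vector Linearly Solvable Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Networks are known whose vector linear solutions need an arbitrarily large message dimension, and vector linear solvability is undecidable. We ask which edges of a network are responsible for this. In an acyclic network with unit capacity edges, at most $k$ unit rate sources and at most $k$ demands, we define a \emph{core} by collecting minimal cuts. The size of these cuts and the number of rounds of collection depend on $k$ alone. We prove that giving unlimited capacity to all edges outside the core creates no new transfer matrix, in any message dimension, over any algebraically closed field. We also prove that a long cascade of subnetworks with narrow interfaces can be shortened to bounded length, and that unsolvability is always caused by the capacities along fewer than $10k^2$ paths. For fixed $k$, it follows that networks of bounded core size, bounded depth or bounded width exhibit only finitely many sets of admissible pairs (characteristic, message dimension). In these classes the least message dimension, over the best finite field, is bounded independently of the size of the network, and vector linear solvability is decidable in polynomial time. Whether a bound in terms of $k$ alone holds for all networks is left open.
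\end{abstract}

\section{Introduction}

A solvable multicast network has a scalar linear solution over every large finite field \cite{ahlswede,li}. For other demands the message dimension matters. The M-network of M\'{e}dard \textit{et al.} \cite{medard} needs dimension $2$. Das and Rai \cite{das} constructed, for every $m\geq 2$, a generalized M-network that is linearly solvable precisely in the dimensions divisible by $m$; see also \cite{connelly}. K\"{u}hne and Yashfe \cite{kuhne} later proved that no algorithm decides whether a suitable dimension exists.

These are all lower bounds, and it is natural to ask what limits the message dimension from above. The generalized M-network has $m^2$ sources and $m^m$ terminals. Could a large and intricate graph do the same work with few sources and terminals? An answer needs ways of simplifying a network that lose no rate and are valid in all dimensions at once.

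In this paper we give such simplifications. Our main theorem applies to every acyclic network with at most $k$ sources and $k$ demands. Start from the sources and the demands, add all minimal cuts of size at most $L$ between two objects already chosen, and repeat $L$ times, where $L$ depends only on $k$. We show that the capacities of all the remaining edges are irrelevant to linear coding. Lifting them does not change the dimensions in which the network is solvable, provided that the field may be replaced by a finite extension. A second theorem shortens long narrow networks. Together they give a negative answer to the question above for networks of bounded depth, for networks of bounded width, and for cascades of blocks with bounded cores. A third theorem shows that, in every network, the edges that cause unsolvability lie on $O(k^2)$ paths. We do not settle the question for all networks, because the core can be large when a long chain of small cuts runs alongside a wide part of the network.

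The closest earlier results are the following. Networks with two unit rate sessions are well understood: solvability is decidable in polynomial time and scalar linear codes suffice \cite{wang,song}. Iwama \textit{et al.} \cite{iwama} decide scalar linear solvability in polynomial time for a fixed number of unit rate pairs and a fixed field. For multicast, the number of encoding nodes is bounded in terms of the rate and the number of terminals \cite{langberg}. On the other hand, two sessions of unbounded rate are as hard as the general problem \cite{kamath}, which is why we count unit rate messages. We know of no earlier reduction of the present kind, for an arbitrary fixed number of messages, that is uniform in the message dimension. Bypassing the vertices that lie in no relevant small cut is a standard device for cut problems \cite{marx,kratsch}; the point here is that it preserves all linear codes. We also use the transfer matrices of \cite{koetter} and facts on spaces of matrices from \cite{flanders,quinlan,pazzis}.

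Section~\ref{sec1} contains the definitions, and Section~\ref{sec2} states the results and derives their consequences. The main theorem is proved in Section~\ref{sec3}, and the other two theorems in Section~\ref{sec4}. Section~\ref{sec5} concludes the paper.

\section{Preliminaries}\label{sec1}

A \emph{network} $\NN$ is a finite directed acyclic multigraph with unit capacity edges. A source has no incoming edge and generates one message. A terminal has no outgoing edge and requests some of the messages. A \emph{demand} is a pair consisting of a terminal and a message that it requests. In a $d$ dimensional linear code over a field $F$, the messages and the edge symbols lie in $F^d$, and all encoding and decoding maps are linear. The code is a \emph{solution} if every demand is met. The \emph{spectrum} of $\NN$ is the set of pairs $(p,d)$ such that $\NN$ has a $d$ dimensional solution over some finite field of characteristic $p$, or equivalently over the algebraic closure $\overline{\mathbb{F}}_p$. For a set $X$ of edges, $\NN_X$ denotes the relaxation in which the edges outside $X$ may carry vectors of any finite length.

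It is convenient to turn edges into vertices. A \emph{signal graph} $G$ is a finite directed acyclic graph with disjoint sets $S$ of \emph{inputs} and $T$ of \emph{outputs}. No arc enters an input or leaves an output. The other vertices are called \emph{inner}. We write $\In(v)$ and $\Out(v)$ for the sets of in-neighbours and out-neighbours of $v$. A code assigns a $d\times d$ matrix $A_{uv}$ to each arc, and the value of a vertex $v\notin S$ is $y_v=\sum_{u\in\In(v)}A_{uv}y_u$. The matrix that maps the input values to the output values is the \emph{transfer matrix}. Let $\TT(G;F,d)$ be the set of all transfer matrices. Two signal graphs with the same inputs and outputs are \emph{equivalent over $F$} if these sets agree for every $d$.

The signal graph of a network has an input for each source, an inner vertex for each edge and an output for each demand. Its arcs join each source to its outgoing edges, each edge to the edges leaving its head, and each edge entering a terminal to the demands of that terminal. A solution is a code with one prescribed transfer matrix.

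For a given code, let $Y_v$ be the matrix that expresses $y_v$ in terms of the input values. Let $W_v$ be the matrix that gives the effect on the outputs of adding a vector to $y_v$. Both are sums of products over paths. For a set $U$, the matrix $Y_U$ has the $Y_u$, $u\in U$, as block rows, and $W_U$ has the $W_u$ as block columns. Splitting paths at a set $K$ gives, for suitable matrices $C$ and $C'$,
\begin{equation}\label{factor}
\begin{aligned}
Y_U&=CY_K &&\text{if $K$ meets every path from $S$ to $U$},\\
W_U&=W_KC' &&\text{if $K$ meets every path from $U$ to $T$}.
\end{aligned}
\end{equation}

Let $X\supseteq S\cup T$. An \emph{$X$-path} is a path between two different vertices of $X$ with no interior vertex in $X$. The signal graph $G|X$ has vertex set $X$, and has an arc $hh'$ whenever $G$ has an $X$-path from $h$ to $h'$. If $G$ comes from $\NN$, the transfer matrices of $G|X$ are those of $\NN_X$, since an unlimited edge can forward everything that reaches it. When $X$ omits a single inner vertex $a$, we write $G/a$ for $G|X$ and say that $a$ is \emph{bypassed}.

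An \emph{$X$-cut} for a pair $h,h'\in X$ is a set of vertices outside $X$ that meets every $X$-path from $h$ to $h'$. It is \emph{minimal} if no proper subset is an $X$-cut for that pair.

\begin{definition}\label{core}
Let $k=\max(|S|,|T|)$, and put
\begin{equation}\label{const}
g(\gamma)=\frac{\gamma}{4k}\,e^{-8k^2/\gamma},\qquad \eta=g\big(g(1/2)\big),\qquad L=\lfloor 16k^2/\eta\rfloor+1 .
\end{equation}
Let $X_0=S\cup T$. Let $X_{i+1}$ be the union of $X_i$ and all minimal $X_i$-cuts of size at most $L$, for all pairs of vertices of $X_i$. The \emph{core} of $G$ is $X_L$. The core of a network is the core of its signal graph.
\end{definition}

For fixed $k$, the core can be found in polynomial time by trying all sets of size at most $L$.

The \emph{cascade} of signal graphs $G_1,\ldots,G_n$ is obtained by identifying the outputs of $G_i$ with the inputs of $G_{i+1}$. Its transfer matrices are the products of those of the factors. A \emph{matching} is a signal graph with no inner vertices whose arcs are pairwise disjoint.

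\begin{definition}\label{decomp}
A \emph{decomposition of width $w$} of a network is a partition of its intermediate nodes into blocks $V_1,\ldots,V_n$ with two properties. No edge leads from a block to an earlier block, and for each $i$ at most $w$ edges lead from $V_1\cup\cdots\cup V_i$ to $V_{i+1}\cup\cdots\cup V_n$. Edges that leave a source or enter a terminal are not restricted.
\end{definition}

Every network has a decomposition of width $0$ with one block. A decomposition turns the signal graph into a cascade, as follows. Replace each input $s$ by a path $s^0,\ldots,s^{n-1}$ of copies, and each output $t$ by a path $t^1,\ldots,t^n$ of partial sums. Let block $i$ read from $s^{i-1}$ and write to $t^i$, and count edges from a source to a terminal as part of the first block. Replace an edge $e$ from $V_i$ to $V_j$, $i<j$, by a path $e^i,\ldots,e^{j-1}$. The result is equivalent to the original graph over every field: the coefficients on the new paths can be set to the identity, and any other choice can be absorbed into the neighbouring arcs. It is a cascade of $n$ \emph{block graphs}, the $i$th of which lies between the vertices with superscripts $i-1$ and $i$. If there are at most $k$ sources and $k$ demands, each block graph has at most $w+2k$ inputs and $w+2k$ outputs.

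\section{Main Results}\label{sec2}

\begin{theorem}\label{thm1}
Let $G$ be any signal graph, and let $X$ be its core. Then $G$ is equivalent to $G|X$ over every algebraically closed field. In particular, giving unlimited capacity to all edges outside the core of a network does not change its spectrum.
\end{theorem}

The core does not depend on the field or on the message dimension. A long narrow network can have a large core, and the next theorem treats that case.

\begin{theorem}\label{thm2}
For every $w$ there is an $n_0(w)$ with the following property. Consider a cascade of signal graphs, each with at most $w$ inputs and $w$ outputs. One can replace some runs of consecutive factors by matchings so that at most $n_0(w)$ factors remain and the new cascade is equivalent to the old one over every field.
\end{theorem}

The third theorem has a polynomial bound. Unlike the first two, it does not keep track of the dimension.

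\begin{theorem}\label{thm3}
Let $F$ be any field, and let $\NN$ have at most $k$ sources and $k$ demands. Suppose that $\NN$ has no linear solution over $F$ in any dimension. Then the same is true of $\NN_X$ for some set $X$ of edges that is covered by fewer than $10k^2$ directed paths.
\end{theorem}

Let $\mathcal{C}(k,w,c)$ be the class of networks with at most $k$ sources and $k$ demands that have a decomposition of width $w$ in which the core of every block graph has at most $c$ vertices.

\begin{corollary}\label{cor1}
For fixed $k,w,c$, the following hold in $\mathcal{C}(k,w,c)$.
\begin{enumerate}
\item Only finitely many spectra occur. Hence there is a $D=D(k,w,c)$ such that every vector linearly solvable network in the class has a solution of dimension at most $D$ over some finite field.
\item Given a network and such a decomposition, one can decide in polynomial time whether it has a vector linear solution in some dimension over some finite field.
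\item For each finite field, the linear capacities below $1$ take only finitely many values.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm2} to the cascade of block graphs, and then Theorem~\ref{thm1} to each remaining block graph. This gives a signal graph of bounded size that is equivalent to the original one over every $\overline{\mathbb{F}}_p$. There are finitely many such graphs and finitely many patterns of demands, which proves 1). Both reductions take polynomial time, and a finite table supplies the answer for the reduced graph. This proves 2).

The linear capacity is the supremum of $m/d$ over codes that deliver $m$ symbols of each message in $d$ uses of the edges. It is unchanged by finite extensions of the field. For $m\leq d$, such a code exists if and only if some $d$ dimensional transfer matrix has the required $m\times m$ upper left corner in each block. So the capacity, truncated at $1$, is determined by the reduced graph. This proves 3).
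\end{proof}

\begin{corollary}\label{cor2}
Fix $k,w,\ell$. The conclusions of Corollary~\ref{cor1} hold for the networks with at most $k$ sources and $k$ demands that have a decomposition of width $w$ in which no path has more than $\ell$ nodes in one block.
\end{corollary}

\begin{proof}
A path in a block graph has at most $\ell+1$ inner vertices. Every minimal $X_i$-cut for a given pair can be built by repeatedly taking an $X_i$-path that is not yet met and choosing one of its interior vertices. So the pair has at most $(\ell+1)^L$ minimal cuts of size at most $L$. Thus $|X_{i+1}|\leq |X_i|+L(\ell+1)^L|X_i|^2$, and the core has bounded size.
\end{proof}

With one block, Corollary~\ref{cor2} covers networks of bounded depth and any width. With one node in each block, it covers networks of bounded width and any depth. All paths in the generalized M-networks have at most three edges. So the growth of their number of sources and demands is unavoidable at that depth, and at any other fixed depth.

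\begin{remark}
A network can be both deep and wide and still have a bounded core. Take an $n\times n$ grid directed to the right and downwards, with a bounded number of source edges near its first corner and of terminal edges near its last corner. Suppose that $X_i$ lies within bounded distance of these corners. Call a row or column free if it avoids $X_i$ and a given cut of size at most $L$. All but boundedly many are free. For large $n$, a path between the two corners meets a free line near its start and another near its end, and these can be joined along free lines. Hence a minimal cut has no edge far from both corners, and the size of the core is bounded independently of $n$.
\end{remark}

\begin{remark}
The function $D$ has no computable upper bound. Every network lies in some $\mathcal{C}(k,0,c)$, and solvability in a given dimension over some finite field is decidable, so a computable bound would contradict \cite{kuhne}. For the same reason, the table used in Corollary~\ref{cor1} cannot be computed from $k,w,c$.
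\end{remark}

\begin{remark}
The finiteness depends on coding. Let the only path of one session contain edges $e_1,\ldots,e_n$. Let the source of a second session feed the tail of each $e_i$, and let its terminal read the head of each $e_i$. These networks have width $1$, and their routing capacities $n/(n+1)$ are all different.
\end{remark}

\section{Proof of Theorem~\ref{thm1}}\label{sec3}

The idea is that a prescribed transfer matrix imposes only $k^2d^2$ equations, however large the graph is. A general code with that transfer matrix is therefore nearly generic at most vertices. We measure the failure of genericity by vertex weights whose total is bounded in terms of $k$. We then show that a vertex which cannot be bypassed forces each round of Definition~\ref{core} either to reach it or to capture a fixed amount of weight.

We use the following notion. The \emph{deficiency} of a finite tuple of field elements over a subfield $E$ is its length minus its transcendence degree over $E$. It does not increase on passing to a subtuple, and it increases by at most $m$ when $m$ elements are adjoined to $E$. The deficiency of $(x,y)$ over $E$ is that of $x$ over $E$ plus that of $y$ over $E(x)$. A point of a variety of codimension $m$ defined over $E$ has deficiency at least $m$.

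\textit{Proof of Theorem~\ref{thm1}:}
It is enough to show that $G$ is equivalent to $G/a$ for every $a\notin X_L$. Indeed, the minimal $X_i$-cuts of $G/a$ are the minimal $X_i$-cuts of $G$ that avoid $a$. For $i<L$, all those of size at most $L$ avoid $a$. By induction on $i$, the two graphs have the same sets $X_i$. So the vertices outside the core can be bypassed one after another.

Clearly $\TT(G;F,d)\subseteq\TT(G/a;F,d)$. Suppose that $F$ is algebraically closed and that
\begin{equation}\label{assume}
M\in\TT(G/a;F,d)\setminus\TT(G;F,d),\qquad a\notin X_L .
\end{equation}
The codes on $G/a$ with transfer matrix $M$ form a nonempty variety defined by at most $k^2d^2$ equations. Take a generic point of one of its irreducible components. It is a code over an extension field $\Omega$ of $F$, and the tuple of all its entries has deficiency at most $k^2d^2$ over $F$. By the Nullstellensatz, we still have $M\notin\TT(G;\Omega,d)$. From now on we work with this code.

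Let $V^-$ consist of the inputs and the proper ancestors of $a$. Let $V^+$ consist of all other vertices except $a$. Then $I=\In(a)\subseteq V^-$ and $O=\Out(a)\subseteq V^+$. All outputs lie in $V^+$, and no arc enters $V^-$ from outside. Call an arc of $G$ from $V^-$ to $V^+$ a \emph{crossing arc}. Let $A^-$ and $A^+$ be the tuples of entries on the arcs inside $V^-$ and $V^+$. For $u\in V^-$ the matrix $Y_u$ depends only on $A^-$, and for $v\in V^+$ the matrix $W_v$ depends only on $A^+$. We have
\begin{equation}\label{split}
M=\sum_{uv\text{ crossing}}W_vA_{uv}Y_u+W_OZY_I ,
\end{equation}
where $Z$ collects the coefficients of the arcs created by bypassing $a$.

\begin{claim}\label{cla1}
There is a $d|S|\times d|T|$ matrix $B$ over $\Omega$ such that $Y_uBW_v=0$ for every crossing arc $uv$, and $\rk(Y_IBW_O)>d/2$.
\end{claim}

\begin{proof}
Let $\mathcal{S}$ be the linear space of all matrices $\sum W_vC_{uv}Y_u$, where the sum is over the crossing arcs and the $C_{uv}$ are arbitrary. Under the trace pairing, its annihilator $\mathcal{B}$ consists of the matrices $B$ with $Y_uBW_v=0$ for all crossing arcs. Let $N_0$ have maximum rank in the linear space $\{Y_IBW_O:B\in\mathcal{B}\}$, and suppose that $r=\rk N_0\leq d/2$.

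Every $N$ in this space maps $\ker N_0$ into $\operatorname{im}N_0$ \cite{flanders}. To see this, put $N_0$ in the form $\operatorname{diag}(I_r,0)$ and take the coefficient of $t$ in the $(r+1)$-minors of $N_0+tN$. These minors vanish identically because $\Omega$ is infinite.

Let $\Pi$ be a projection onto $\ker N_0$, let $\Pi'$ be a projection with kernel $\operatorname{im}N_0$, and set $Z'=\Pi Z\Pi'$. Each $NZ'$ has its image in $\operatorname{im}N_0$ and vanishes on $\operatorname{im}N_0$, so $\tr(NZ')=0$. Hence $W_OZ'Y_I\in\mathcal{S}$. We can therefore replace $Z$ by $Z-Z'$ in (\ref{split}) and compensate on the crossing arcs. But
\[
Z-Z'=(1-\Pi)Z+\Pi Z(1-\Pi')
\]
has rank at most $2r\leq d$, so it factors through the vertex $a$. This gives $M\in\TT(G;\Omega,d)$, a contradiction.
\end{proof}

Fix such a $B$. For $U\subseteq V^-$ and $U'\subseteq V^+$, put
\[
\rho(U,U')=\min\Big\{\tfrac1d\rk(Y_UBW_{U'}),\ \tfrac12\Big\}.
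\]
This function is monotone and subadditive in each argument. By Claim~\ref{cla1},
\begin{equation}\label{rho}
\rho(I,O)=\tfrac12,\qquad \rho(u,v)=0\ \text{ for every crossing arc } uv .
\end{equation}

\begin{claim}\label{cla2}
There are weights $\alpha\geq0$ on $V^-\cup V^+$, of total at most $2k^2$ on each of the two sets, such that for all $U\subseteq V^-$ and $U'\subseteq V^+$,
\begin{align}
\rho(\In(u),U')&\leq\rho(u,U')+2\alpha(u) && (u\in V^-\setminus S),\label{left}\\
\rho(U,\Out(v))&\leq\rho(U,v)+2\alpha(v) && (v\in V^+\setminus T).\label{right}
\end{align}
\end{claim}

\begin{proof}
Let $E$ be generated over $F$ by the at most $k^2d^2$ entries of $B$. The deficiency of $(A^+,A^-)$ over $E$ is at most $2k^2d^2$. The same bound therefore holds for the deficiency of $A^-$ over $E(A^+)$.

Order $V^-$ topologically. For $u\in V^-$, let $A_u$ be the block row of coefficients on the arcs entering $u$. Let $E_u$ be generated over $E(A^+)$ by the $A_{u'}$ with $u'$ before $u$. Define $\alpha(u)d^2$ to be the deficiency of $A_u$ over $E_u$. By additivity, $\sum_{u\in V^-}\alpha(u)\leq2k^2$.

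Let $u\notin S$. The matrix $C=Y_{\In(u)}BW_{U'}$ has its entries in $E_u$, and $Y_uBW_{U'}=A_uC$. Write $s=\rk C$ and $r=\rk(A_uC)$. The $d\times s$ matrices of rank at most $r$ form a variety of codimension $(d-r)(s-r)$. The set $\{A:\rk(AC)\leq r\}$ is its preimage under a surjective linear map defined over $E_u$, and it contains $A_u$. Hence
\[
\alpha(u)d^2\geq(d-r)(s-r).
\]
If $r\geq d/2$, then (\ref{left}) is trivial. Otherwise $s-r\leq2\alpha(u)d$, which gives (\ref{left}).

The weights on $V^+$ are defined in the same way over $E(A^-)$, using the reverse topological order and the arcs leaving each vertex. The transposed argument gives (\ref{right}).
\end{proof}

The next claim says that a large rank cannot be spread thinly over many vertices. Its bound does not depend on the sizes of the two sets.

\begin{claim}\label{cla3}
If $\rho(U,U')\geq\gamma>0$, then $\rho(u,U')\geq g(\gamma)$ for some $u\in U$, and $\rho(U,v)\geq g(\gamma)$ for some $v\in U'$.
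\end{claim}

\begin{proof}
We prove the first statement; the second is symmetric. Suppose that $\rho(u,U')<g(\gamma)$ for all $u\in U$. For $g(\gamma)\leq t\leq\gamma/(4k)$, let
\[
S_t=\{s\in S:\rho(s,U')\leq t\},\qquad
K_t=\{u\in V^-\setminus S:\rho(u,U')\leq t<\rho(\In(u),U')\}.
\]
On a path from $S$ to $U$, the first vertex $u$ with $\rho(u,U')\leq t$ lies in $S_t\cup K_t$. By (\ref{factor}) and subadditivity,
\[
\gamma\leq\rho(S_t\cup K_t,U')\leq t(k+|K_t|)\leq\gamma/4+t|K_t| .
\]
So $|K_t|\geq3\gamma/(4t)$. Integrating over the given range of $t$ and using (\ref{const}), we get $\int|K_t|\,dt\geq6k^2$. But by (\ref{left}), a vertex $u$ belongs to $K_t$ for an interval of length at most $2\alpha(u)$. So the integral is at most $4k^2$, a contradiction.
\end{proof}

\begin{claim}\label{cla4}
For each $i<L$, the set $X_{i+1}\setminus X_i$ has weight at least $\eta/4$.
\end{claim}

\begin{proof}
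Write $X=X_i$, and recall that $a\notin X_{i+1}$. Let $P$ be the set of vertices of $X$ that reach $a$ by a path with no other vertex in $X$. Let $Q$ be the set of vertices of $X$ that are reached from $a$ by such a path. Since $X\supseteq S\cup T$, the set $P\subseteq V^-$ meets every path from $S$ to $I$, and $Q\subseteq V^+$ meets every path from $O$ to $T$. By (\ref{factor}) and (\ref{rho}), $\rho(P,Q)=1/2$. Two applications of Claim~\ref{cla3} give $h\in P$ and $h'\in Q$ with $\rho(h,h')\geq\eta$. Note that there is an $X$-path from $h$ to $h'$ through $a$.

Consider an $X$-path from $h$ to $h'$ that avoids $a$. It runs inside $V^-$ to a vertex $u$, uses a crossing arc $uv$, and continues inside $V^+$. Apply (\ref{left}) along the first part with $U'=\{h'\}$, and then (\ref{right}) along the last part with $U=\{u\}$. This shows that $\rho(h,h')-\rho(u,v)$ is at most twice the weight of the interior of the path. Since $\rho(u,v)=0$, that interior has weight at least $\eta/2$.

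We turn this lower bound into cuts. For $x\notin X\cup\{a\}$, let $\delta(x)$ be the least weight of a path from $h$ to $x$ with no other vertex in $X\cup\{a\}$. Here $x$ is counted and $h$ is not, and $\delta(x)=\infty$ if there is no such path. For $0\leq t<\eta/2$, put
\[
C_t=\{x:\delta(x)-\alpha(x)\leq t<\delta(x)\}.
\]
On an $X$-path from $h$ to $h'$ that avoids $a$, the last interior vertex has $\delta\geq\eta/2$, and the first interior vertex with $\delta>t$ lies in $C_t$. So $C_t\cup\{a\}$ is an $X$-cut for $h,h'$.

A vertex $x$ lies in $C_t$ for an interval of length at most $\alpha(x)$, so $\int|C_t|\,dt\leq4k^2$. Hence the set $J$ of those $t$ with $|C_t|\leq16k^2/\eta$ has measure at least $\eta/4$. For $t\in J$, the cut $C_t\cup\{a\}$ has size at most $L$. A minimal cut contained in it is nonempty, because an $X$-path from $h$ to $h'$ exists. This minimal cut lies in $X_{i+1}\setminus X_i$ by Definition~\ref{core}, so it does not contain $a$. Thus $C_t$ meets $X_{i+1}\setminus X_i$ for every $t\in J$. Integrating over $J$ proves the claim.
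\end{proof}

The $L$ sets in Claim~\ref{cla4} are disjoint, so their total weight is at least $L\eta/4>4k^2$. This contradicts Claim~\ref{cla2}. Therefore (\ref{assume}) is impossible, and the theorem follows. \hfill $\blacksquare$

\section{Proofs of Theorems~\ref{thm2} and~\ref{thm3}}\label{sec4}

For Theorem~\ref{thm2} we find a long stretch of the cascade that can perform every linear operation allowed by its connectivity, with room to spare. We need a factorization whose length does not depend on $d$. For $i\neq j$, let $E_{ji}(C)$ be the block matrix that adds $C$ times block $i$ of a vector to block $j$.

\begin{claim}\label{cla5}
There is a $b(w)$ with the following property. Let $r\leq w$, let $R$ be a set of ordered pairs of distinct elements of $\{1,\ldots,r\}$, and let $\preceq$ be its reflexive transitive closure. Let $N$ be an $r\times r$ array of $d\times d$ blocks over any field, with $N_{ji}=0$ unless $i\preceq j$. Then $N$ is a product of at most $b(w)$ matrices, each of which is block diagonal or of the form $E_{ji}(C)$ with $(i,j)\in R$.
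\end{claim}

\begin{proof}
For distinct $i,j,l$ we have $E_{li}(C)=E_{lj}(1)E_{ji}(C)E_{lj}(-1)E_{ji}(-C)$. So every $E_{ji}(C)$ with $i\preceq j$ can be used, at a cost that depends only on $w$.

First suppose that $i\preceq j$ for all $i,j$. If $N$ is invertible, its first block column has rank $d$. Adding suitable matrix multiples of the other block rows to the first makes $N_{11}$ invertible. We then clear the first block row and block column and continue. This takes $O(w^2)$ operations. An arbitrary $N$ has the form $N'DN''$, with $N',N''$ invertible and $D$ diagonal.

In general, list the equivalence classes of $\preceq$ in a compatible order, and compute the image of a vector class by class, from the last class to the first. For each class, multiply its part of the vector by the corresponding diagonal part of $N$. Then add the contributions of the earlier classes, which are still unchanged.
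\end{proof}

\textit{Proof of Theorem~\ref{thm2}:}
It suffices to show that in a sufficiently long cascade some run of at least two factors can be replaced by a matching. Call the sets of inputs and outputs of the factors \emph{interfaces}, and put $m=b(w)+4$.

Colour each pair of interfaces by the maximum number of vertex disjoint paths between them. By Ramsey's theorem, a long enough cascade has any prescribed number of interfaces all of whose pairs have the same colour $r\leq w$. Fix $r$ disjoint paths from the first of these interfaces to the last, and call them \emph{lines}. A \emph{rung of type $(i,j)$}, $i\neq j$, is a path from line $i$ to line $j$ whose interior avoids the lines. Now colour each pair of the selected interfaces by the set of types of the rungs that lie between them. By Ramsey's theorem again, we can find $m+1$ interfaces all of whose pairs have the same colour $R$. Let $H$ be the part of the cascade between the first and the last of them. They divide $H$ into segments $H_1,\ldots,H_m$. The set of rung types in $H$, and in each segment, is $R$.

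By Menger's theorem, some set $K$ of $r$ vertices meets all input--output paths of $H_1$, and some set $K'$ of $r$ vertices does the same in $H_m$. Each line has exactly one vertex in $K$ and one in $K'$. Take any code on $H$. Split each input--output path at its first vertex in $K$ and at its last vertex in $K'$. This factors the transfer matrix as $M_2NM_1$. Here $M_1$ sums the paths from the inputs that meet $K$ only at their end, $M_2$ sums the paths to the outputs that meet $K'$ only at their start, and $N$ sums all paths from $K$ to $K'$. A path changes lines only by rungs, so $N_{ji}=0$ unless $i\preceq j$.

We build another code with the same transfer matrix. Let $U$ be the set of vertices reached from the inputs by paths that avoid $K$. It lies in $H_1$ and contains no line vertex at or after $K$. Keep the coefficients of the arcs with tail in $U$. Symmetrically, keep those of the arcs whose head reaches an output by a path that avoids $K'$. Put identity matrices on the lines from $K$ to $K'$, and zero on all other arcs. The transfer matrix is now $M_2M_1$.

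In any one of $H_2,\ldots,H_{m-3}$ we can insert a block diagonal factor, by changing one coefficient on each line. Alternatively, we can insert a factor $E_{ji}(C)$ with $(i,j)\in R$, by switching on one rung. There are $b(w)$ such segments, so by Claim~\ref{cla5} we can insert $N$. The resulting code has transfer matrix $M_2NM_1$, and in $H_{m-2}$ and $H_{m-1}$ it uses only the lines.

These two segments were chosen independently of the field, the dimension and the code. They may therefore be replaced by their lines, and disjoint paths are equivalent to a matching. For fixed $w$, all choices above can be made in polynomial time. \hfill $\blacksquare$

\medskip
For Theorem~\ref{thm3}, call a set of edges an \emph{antichain} if no directed path contains two of them. The \emph{load} of an edge is the rank of its symbol as a linear function of the messages. We use the following result of Quinlan \cite{quinlan} and de Seguins Pazzis \cite{pazzis}. Over any field, a linear space of $r\times r$ matrices, none of which has a nonzero eigenvalue in that field, has dimension at most $r(r-1)/2$.

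\begin{claim}\label{cla6}
Let $a_1,\ldots,a_n$ be an antichain. If $\NN_X$ has a $d$ dimensional solution over $F$, then it has one in which the loads $r_j$ of the $a_j$ satisfy $\sum_j r_j^2\leq2k^2d^2$.
\end{claim}

\begin{proof}
Choose a solution that minimizes $\sum_jr_j$. We may assume that $a_j$ carries exactly $r_j$ independent field elements. Multiply the vector on each $a_j$ by $1+C_j$, where $C_j$ is an $r_j\times r_j$ matrix. No path contains two of these edges, so the change in the transfer matrix is linear in $(C_1,\ldots,C_n)$. The tuples that cause no change form a space of dimension at least $\sum_jr_j^2-k^2d^2$.

In such a tuple, no $C_j$ has a nonzero eigenvalue in $F$. Otherwise a scalar multiple of the tuple would make $1+C_j$ singular and lower $\sum_jr_j$. Applying the quoted result to each projection of the space, we see that its dimension is at most $\sum_jr_j(r_j-1)/2$. The claim follows.
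\end{proof}

\textit{Proof of Theorem~\ref{thm3}:}
Let $X$ be minimal such that $\NN_X$ has no linear solution over $F$. By Dilworth's theorem, it is enough to show that $X$ contains no antichain $a_1,\ldots,a_n$ with $n\geq10k^2$. Suppose that it does.

Each $\NN_{X\setminus\{a_i\}}$ has a solution. By repetition we may give these solutions a common dimension $d$, and then choose each as in Claim~\ref{cla6}. Let $r_{ij}$ be the load of $a_j$ in the $i$th solution. Then $r_{ii}\leq kd$, and $r_{ij}\leq d$ for $j\neq i$. Fewer than $8k^2$ indices $j$ have $r_{ij}>d/2$. So at least $n-8k^2\geq2k$ indices $j\neq i$ have $r_{ij}\leq d/2$.

Given weights $\mu_j\geq0$, choose $i$ with $\mu_i$ smallest. Then
\[
\sum_j\mu_j(r_{ij}-d)\leq\mu_i(k-1)d-2k\mu_i\,\frac d2\leq0 .
\]
By the minimax theorem, there is a rational probability vector $\lambda$ with $\sum_i\lambda_ir_{ij}\leq d$ for every $j$. Let $m$ be a common denominator of the $\lambda_i$, and run $m\lambda_i$ independent copies of the $i$th solution for each $i$. This is a solution of dimension $md$ in which every edge of $X$ has load at most $md$, contrary to the choice of $X$. \hfill $\blacksquare$

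\section{Conclusion}\label{sec5}

We have shown that the spectrum of an acyclic network is determined exactly by its core, which is built from cuts whose size depends only on the number $k$ of sources and demands. For fixed $k$, this gives finitely many spectra and a bounded message dimension for cascades of blocks with bounded cores and narrow interfaces. These include all networks of bounded depth or bounded width.

It remains open whether the message dimension is bounded in terms of $k$ alone. By Theorem~\ref{thm1}, a family of counterexamples would need cores of unbounded size. By Theorem~\ref{thm2}, it could not be obtained by cascading networks with bounded cores along narrow interfaces.

\end{document}
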